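# Eigenvalue Variance and the Query Complexity of Quantum Data Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the quantum data fitting algorithm of Li, Wang, Luo and Feng can be improved when the spectrum of the $N\times N$ Hermitian matrix is prescribed. Let $\sigma$ be the smallest modulus of an eigenvalue and let $D=\sqrt{N\,\mathrm{Var}(\lambda)}/\sigma$. Take any spectrum with condition number $\kappa\ge2$, known in Euclidean norm to within a small constant times $\sigma$, and a sufficiently small constant precision. Averaged over the log-uniform hyper-parameter, the number of queries to their binary tree is $O(D\log N)$ and $\Omega(\min\{D,\sqrt N\}/\log\kappa)$. Hence, for $\kappa\le\mathrm{poly}(N)$, the cost is polylogarithmic exactly when $D$ is, and in that case a classical algorithm can also sample the output. For exactly known spectra whose smallest eigenvalue is separated from the rest by a factor of two, we also find the average cost, up to constants, when the tree is used only through its state-preparation circuits.

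## I. Introduction

Many quantum machine learning algorithms descend from the linear system solver of Harrow, Hassidim and Lloyd [1]. One of them is the Quantum Data Fitting (QDF) algorithm of Wiebe, Braun and Lloyd [2], which encodes a least squares fit in a quantum state. Non-sparse matrices are usually handled by storing them in the binary tree of Kerenidis and Prakash [3, 4].

Li, Wang, Luo and Feng (LWLF) [5] applied this approach to regularized fitting. They store one tree, for the shifted matrix $\hat F=F+\|F\|_*I$, where $\|\cdot\|_*$ is the spectral norm. They draw the hyper-parameter $\gamma$ log-uniformly and obtain expected time $O(\kappa^2\sqrt N\,\mathrm{polylog}(N)/(\epsilon\log\kappa))$. In their conclusion they note that this time depends on the mean eigenvalue. They suggest that it may become logarithmic in $N$ if the mean is near $-\|F\|_*$ or if the spectrum is negative, and they ask whether logarithmic time is possible in general.

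In this paper we ask which spectra allow the factor $\sqrt N$ to be reduced, and by how much. The answer depends on the variance of the eigenvalues, through

$$D=\frac{\sqrt{N\,\mathrm{Var}(\lambda)}}{\sigma},\qquad \sigma=\min_i|\lambda_i| .$$

Our main result is Theorem 4. It applies to every spectrum with $\kappa\ge 2$, specified to within a small constant times $\sigma$, at small constant precision. Up to logarithmic factors, the expected number of queries to the tree is $D$ when $D\le\sqrt N$, and at least $\sqrt N$ otherwise. The upper bound holds for every $\gamma$. The lower bound comes from the top of the range of $\gamma$.

Two spectra with $\kappa=2$ illustrate the result.

- If half of the eigenvalues are $-1$ and half are $-1/2$, then $\Omega(\sqrt N)$ queries are needed, although the spectrum is negative.
- For the spectrum $(1/2,1,\dots,1)$, $O(\log N)$ queries suffice, although $\|\hat F\|_F\approx2\sqrt N$.

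Section V treats exactly known spectra. Theorem 7 gives a lower bound $\Omega(D/(\kappa\sqrt{\log N}))$ at precision $N^{-1/2}$, for a suitable $\gamma$. Theorem 8 concerns black-box use of the tree and spectra with a separated smallest eigenvalue. It identifies when an optimal algorithm retains the factor $1/\log\kappa$ of LWLF.

*Related Works.* Block-encoding methods reduce the cost of tree-based solvers to $\tilde O(\|F\|_F/\sigma)$ [6] and extend to regularized fitting [7]. The quantity $\|F\|_F/\sigma$ is never below $\sqrt N$. Subtracting a multiple of the identity before encoding a matrix is a familiar device, used for example by Orsucci and Dunjko [8]. Our upper bound achieves the same effect without the tree of the centered matrix. It uses the adversary framework of Belovs and Yolcu [9, 10]. Like the optimal sparse solver of Bravo-Prieto, Harrow and Kothari [11], it avoids block-encoding the matrix itself.

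The lower bounds we know of choose their own spectrum. They include $\Omega(\kappa\sqrt d\log(1/\epsilon))$ for $d$-sparse systems [11] and a bound linear in the block-encoding normalization for regression [12]. The closest work is by Chakrabarti, Herman, Kim and Ozgul [13]. Alongside their classical bounds, they prove an $\Omega(\sqrt N)$ quantum bound for particular well-conditioned tree-stored families, including ridge regression. They fix the moduli of all entries and hide one modified row, which gives a search problem [14]. Our lower bound uses the same mechanism. What we add is a construction that works next to any prescribed spectrum and has the optimal dependence on $\sigma$ throughout the range below $\sqrt N$.

## II. Regularized Fitting with a Prescribed Spectrum

Let $N$ be a power of two, $F$ an invertible $N\times N$ Hermitian matrix, and $y$ a unit vector. The minimizer of $\|Fv-y\|^2+\gamma\|v\|^2$ is $h(F)y$, where

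$$h(\lambda)=\frac{\lambda}{\lambda^2+\gamma}.$$

Write $h(F)y=\rho w$ with $\rho>0$ and $\|w\|=1$. An algorithm has precision $\epsilon$ if its final state, with measurements deferred, is within Euclidean distance $\epsilon$ of $w\otimes\xi$ for some unit vector $\xi$.

A *spectrum* is a list $\Lambda=(\lambda_1\le\dots\le\lambda_N)$ of nonzero reals. Let $a$ be an entry of least modulus, and put

$$\sigma=|a|,\quad M=\max_i|\lambda_i|,\quad \kappa=\frac M\sigma,\quad \mu=\frac1N\sum_i\lambda_i,\quad s^2=\sum_i(\lambda_i-\mu)^2,\quad D=\frac s\sigma .$$

We assume $\kappa\ge2$ throughout. Two entries of $\Lambda$ differ by at most $\sqrt2s$, so

$$\kappa\le2(\kappa-1)\le2\sqrt2\,D. \tag{1}$$

As in [5], $\gamma\in[\sigma^2,M^2]$, and $\mathbb E_\gamma$ denotes the average with $\ln\gamma$ uniform. The algorithm is told $\Lambda$ and $\gamma$. It is promised that the sorted eigenvalues of $F$ are within Euclidean distance $\eta\sigma$ of $\Lambda$. We call $\eta$ the *tolerance*.

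The memory has one cell for each of the following numbers, where $J$ ranges over dyadic intervals:

- the entries $\hat F_{ij}$ and $y_i$, including their phases;
- the sums $\sum_{j\in J}|\hat F_{ij}|^2$, $\ \sum_{i\in J}\sum_j|\hat F_{ij}|^2$ and $\sum_{i\in J}|y_i|^2$;
- the shift $\|F\|_*$.

A query reads one cell exactly, with the address in superposition. Other gates are free. To keep registers finite, we let the input range over an arbitrary finite subset of the promise and take the supremum over these subsets. The resulting query complexity is $Q_{\eta,\epsilon}(\Lambda,\gamma)$. For small $\epsilon$ it is at least one, because the output depends on $y$.

## III. Quantum State Generation

Let each input $x$ determine a unitary $O_x$. Put

$$\tilde O_x=\begin{pmatrix}0&O_x\\O_x^\dagger&0\end{pmatrix}\otimes I,$$

where $I$ has any finite dimension. This is a Hermitian unitary. From now on, unprimed objects belong to an input $x$ and primed objects to a second input $x'$.

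We say that a kernel $K(x,x')$ has *cost at most $W$* if there are vectors $u_x,v_x$ with

$$K(x,x')=\langle u,(\tilde O-\tilde O')v'\rangle,\qquad \max_x\|u_x\|\cdot\max_x\|v_x\|\le W.$$

This is the relative $\gamma_2$-norm of [9]. A representation may use $O-O'$ or $O^\dagger-O'^\dagger$, since both are blocks of $\tilde O-\tilde O'$. We need three rules.

- Costs are subadditive: balance the norms and take direct sums.
- The kernel $K^*(x,x')=\overline{K(x',x)}$ has the same cost as $K$.
- Multiplying by $\langle\xi,\xi'\rangle$, for unit vectors $\xi_x$, does not increase the cost: take tensor products.

**Theorem 1** ([9, 10]). *Let $\tau_x$ be unit vectors such that $1-\langle\tau,\tau'\rangle$ has cost at most $W$. Then $\tau_x$, tensored with a fixed ancilla state, can be prepared to Euclidean error $\epsilon$ with $\lceil4W/\epsilon^2\rceil$ controlled calls to $\tilde O_x$.*

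*Proof.* We recall the argument. Let $K=1-\langle\tau,\tau'\rangle$, and scale its representation so that $\|u\|^2,\|v\|^2\le W$. Let $u^\pm,v^\pm$ be the components in the $\pm1$ eigenspaces of $\tilde O$, and set

$$z=2^{-1/2}\big[(u^++v^-)\oplus(v^+-u^-)\big].$$

Then $\|z\|^2\le W$, and expanding gives

$$\langle z,z'\rangle-\langle\tilde Oz,\tilde O'z'\rangle=\tfrac12(K+K^*)=K.$$

So the families $|0\rangle\oplus\tilde O_xz_x$ and $\tau_x\oplus z_x$ have equal Gram matrices. One input-independent unitary $V$ therefore maps the first to the second.

Take $T$ orthogonal slots, each holding $|0\rangle/\sqrt T$, and an auxiliary summand holding $z/\sqrt T$. For each slot, apply $\tilde O$ to the auxiliary summand, and then apply $V$ to that slot together with the auxiliary summand. Every slot becomes $\tau/\sqrt T$, and the auxiliary vector is restored. If we instead start with the auxiliary summand empty, the total error is at most $2\sqrt{W/T}$. ∎

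## IV. Query Complexity of Quantum Data Fitting

The usual block encoding of $F-\mu I$ needs the state of its row norms, and the tree of $\hat F$ does not store the partial sums from which that state is prepared. Our first lemma uses Hermiticity to do without it.

**Lemma 2.** *Suppose $\|F-\mu I\|_F\le S$ on all inputs. There is a unitary $O_x$, implementable with $O(\log N)$ queries, with the following property. For any input-dependent vectors $p_x,q_x$, the kernel $\langle p,(F-F')q'\rangle$ has cost at most $6S\max\|p\|\max\|q\|$. One direct summand of $O_x$ prepares $y$.*

*Proof.* Let $E$ be the off-diagonal part of $F$. Write its $j$th column as $r_j\psi_j$, where $r_j\ge0$ and $\psi_j$ is a unit vector (a fixed one if $r_j=0$). Then

$$\sum_jr_j^2\le S^2,\qquad E_{ij}=r_j\psi_j(i)=r_i\overline{\psi_i(j)}.$$

The tree of row $j$ of $E$ is obtained from that of $\hat F$ by subtracting $|\hat F_{jj}|^2$ at the nodes containing $j$. The standard descent [3] thus implements a unitary $A:|j,0\rangle\mapsto|j\rangle|\psi_j\rangle$ with $O(\log N)$ queries. The same descent prepares $y$ by a unitary $U_y$. With $O(1)$ queries we implement $B:|i,j,0\rangle\mapsto|i,j,\ell_{ij}\rangle$, where $\ell_{ij}$ is the classical record $(F_{ij},r_i,r_j)$. Let $O=A\oplus B\oplus U_y$.

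We claim that for all $i,j$,

$$\begin{aligned}E_{ij}-E'_{ij}={}&r_j\big(\psi_j(i)-\psi'_j(i)\big)+r'_i\big(\overline{\psi_i(j)}-\overline{\psi'_i(j)}\big)\\&+\mathbf 1[\ell_{ij}\ne\ell'_{ij}]\,\big(r_j\psi'_j(i)-r'_i\overline{\psi_i(j)}\big).\end{aligned}\tag{2}$$

Without the indicator, this holds by cancellation. When $\ell_{ij}=\ell'_{ij}$, the last bracket equals $E'_{ij}-E_{ij}=0$, so the indicator may be inserted.

Multiply (2) by $\overline{p_i}q'_j$ and sum over $i,j$. The first two terms give

$$\Big\langle\sum_jr_j|j\rangle|p\rangle,\ (A-A')\sum_jq'_j|j,0\rangle\Big\rangle
\quad\text{and}\quad
\Big\langle\sum_ip_i|i,0\rangle,\ (A^\dagger-A'^\dagger)\sum_ir'_i|i\rangle|q'\rangle\Big\rangle .$$

For the other terms we use the identity

$$\sum_{i,j}\mathbf 1[\ell_{ij}\ne\ell'_{ij}]\,\overline{\alpha_{ij}}\beta'_{ij}
=\Big\langle\sum_{i,j}\alpha_{ij}|i,j,\ell_{ij}\rangle,\ (B-B')\sum_{i,j}\beta'_{ij}|i,j,0\rangle\Big\rangle .$$

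The second line of (2) gives a difference of two such kernels, with

$$(\alpha_{ij},\beta'_{ij})=(p_ir_j,\ \psi'_j(i)q'_j)\quad\text{and}\quad(p_i\psi_i(j),\ r'_iq'_j).$$

The diagonal of $F-F'$ gives a difference of two more, supported on $i=j$, with

$$(\alpha_{ii},\beta'_{ii})=((F_{ii}-\mu)p_i,\ q'_i)\quad\text{and}\quad(p_i,\ (F'_{ii}-\mu)q'_i).$$

Each of these six kernels has cost at most $S\max\|p\|\max\|q\|$. ∎

The next lemma reduces fitting to kernels of this kind. It requires no estimate of $\rho$.

**Lemma 3.** *Let $R=(F^2+\gamma I)^{-1}$, and define*

$$K_1=\frac{\langle h(F)w,\,y-y'\rangle}{\rho'},\qquad K_2=\langle\gamma Rw,(F-F')F'^{-1}w'\rangle,\qquad K_3=\langle h(F)w,(F-F')w'\rangle .$$

*There are unit vectors $\xi_x$ such that the cost of $1-\langle w\otimes\xi,w'\otimes\xi'\rangle$ is at most the sum of the costs of $K_1,K_2,K_3$.*

*Proof.* We have

$$h(F)-h(F')=R\big[\gamma(F-F')-F(F-F')F'\big]R'$$

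and $R'y'=\rho'F'^{-1}w'$. Therefore

$$K:=K_1+K_2-K_3=\frac{\langle w,\,h(F)y-h(F')y'\rangle}{\rho'}=\frac\rho{\rho'}-\langle w,w'\rangle .$$

Let $\xi$ be the unit vector $t\mapsto\sqrt2\rho e^{-\rho^2t}$ in $L^2(0,\infty)$. Only a finite-dimensional span of such vectors is needed. Since $\langle\xi,\xi'\rangle=2\rho\rho'/(\rho^2+\rho'^2)$, we get

$$1-\langle w,w'\rangle\langle\xi,\xi'\rangle=\tfrac12\langle\xi,\xi'\rangle\,(K+K^*).$$

The three rules of Section III give the claim. ∎

To state the main result, define

$$\phi(\lambda)=\frac{\gamma-a\lambda}{\gamma+\lambda^2},\qquad\bar\phi=\frac1N\sum_i\phi(\lambda_i).$$

**Theorem 4.** *Let $\Lambda$ be any spectrum with $\kappa\ge2$. Let $0<\eta\le1/50$ and $0<\epsilon\le\eta/1000$.*

*(a) For every $\gamma$, Algorithm 1 achieves $Q_{\eta,\epsilon}(\Lambda,\gamma)=O(D\log N/\epsilon^2)$.*

*(b) Suppose $|\bar\phi|\ge1/7$, which holds whenever $\gamma\ge3M^2/4$. Then*

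$$Q_{\eta,\epsilon}(\Lambda,\gamma)\ge\frac1{800}\min\Big\{D,\frac{\eta\sqrt N}2\Big\}-1 .$$

*The hard inputs share their exact eigenvalues, their diagonal, the moduli of all entries, and the vector $y$.*

*(c) For fixed $\eta$ and $\epsilon$,*

$$\Omega\Big(\frac{\min\{D,\sqrt N\}}{\log\kappa}\Big)\le\mathbb E_\gamma\,Q_{\eta,\epsilon}(\Lambda,\gamma)\le O(D\log N).$$

> **Algorithm 1: Data fitting from the shifted tree**
>
> **Input:** The memory of Section II, and $\Lambda,\eta,\gamma,\epsilon$.
>
> **Output:** The state $w$, to precision $\epsilon$.
>
> 1. Without queries, form the unitary $V$ of Theorem 1 for $\tau=w\otimes\xi$, using Lemmas 2 and 3. Set $T=\lceil4W/\epsilon^2\rceil$, with $W$ given by (3).
> 2. Prepare the uniform superposition of $T$ slots holding $|0\rangle$.
> 3. For each slot, apply $\tilde O$ to the auxiliary summand, and then apply $V$.
> 4. Return the register that holds $w$.

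*Proof.* We first analyze the algorithm, and then construct the hard inputs.

**Upper bound.** Every promised $F$ has $\|F-\mu I\|_F\le S:=s+\eta\sigma$, and the moduli of its eigenvalues lie in $[\sigma/2,2M]$. As $|\lambda|$ grows, $|h(\lambda)/\lambda|$ decreases and $|\lambda h(\lambda)|$ increases. So $|h|$ varies by a factor of at most $4\kappa$ over this interval. Writing $y-y'=(U_y-U_y')|0\rangle$ shows that $K_1$ has cost at most $4\kappa$.

Next, $\|\gamma R\|_*\le1$, and both $\|F^{-1}\|_*$ and $\|h(F)\|_*$ are at most $2/\sigma$. By Lemma 2, each of $K_2$ and $K_3$ has cost at most $12S/\sigma$. The total is

$$W=4\kappa+24S/\sigma=O(D), \tag{3}$$

where we used (1). Lemma 3 and Theorem 1 now give (a).

**A matrix with spread-out rows.** Index coordinates by the group $G=\mathbb Z_2^{\log_2N}$, and let $\chi_k(i)=(-1)^{k\cdot i}/\sqrt N$. Given an arrangement $(\lambda_k)_{k\in G}$ of $\Lambda$, set

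$$F_0=\sum_k\lambda_k\chi_k\chi_k^\dagger,\qquad (F_0)_{ij}=f(i+j),\qquad f(g)=\frac1N\sum_k\lambda_k(-1)^{k\cdot g}.$$

Parseval's identity gives $\sum_{g\ne0}f(g)^2=s^2/N$.

**Lemma 5.** *If $H\le G$ has index $m\ge16$, then some arrangement satisfies $\lambda_0=a$ and $\sum_{g\notin H}|f(g)|\ge s/5$.*

*Proof.* Choose the arrangement uniformly at random, and fix $g\ne0$. Then $Z=Nf(g)$ is twice the sum of $N/2$ of the numbers $\lambda_i-\mu$, drawn without replacement. Hence $\mathbb EZ^2=Ns^2/(N-1)\ge s^2$.

Drawing with replacement can only increase the expectation of a convex function of the sum [15, Theorem 4]. Thus

$$\mathbb EZ^4\le16\Big(\tfrac12\sum_i(\lambda_i-\mu)^4+\tfrac34s^4\Big)\le20s^4 .$$

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge s/\sqrt{20}$. Therefore

$$\mathbb E\sum_{g\notin H}|f(g)|\ge\frac{15}{16}\cdot\frac s{\sqrt{20}}\ge\frac s5 .$$

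Take an arrangement that attains this bound. Translating the index $k$ changes only the signs of the values $f(g)$, so we may move $a$ to $k=0$. This proves Lemma 5. ∎

**The hard inputs.** Put $X=\min\{D,\eta\sqrt N/2\}$. We may assume $X>800$, since otherwise the bound in (b) is trivial. Let $m$ be the least power of two with $m\ge(2X/\eta)^2$, so that $16\le m\le N$. Define $\theta\in(0,\pi/2]$ and $\delta$ by

$$\sin\theta=\frac XD,\qquad\delta=\frac X{\sqrt m}=\frac{s\sin\theta}{\sigma\sqrt m}.$$

Then $\eta/\sqrt8\le\delta\le\eta/2\le1/100$. Moreover, $\theta=\pi/2$ or $m=N$.

Fix a subgroup $H$ of index $m$ and an arrangement from Lemma 5. Let $y=\chi_0$, so that $F_0y=ay$. For each of the $m$ cosets $C$ of $H$, define a Hermitian matrix $F_C$ by

$$(F_C)_{ij}=\overline{(F_C)_{ji}}=f(i+j)\cos\theta+\mathrm i\,|f(i+j)|\sin\theta\qquad(i\in C,\ j\notin C).$$

All other entries are those of $F_0$. The diagonal and the moduli are unchanged. Translations of $G$ carry the matrices $F_C$ to one another, so they have the same eigenvalues.

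Let $\Delta=F_C-F_0$. Using $2-2\cos\theta\le2\sin^2\theta$, we obtain

$$\|\Delta\|_F^2=\frac{2N}m\sum_{g\notin H}f(g)^2(2-2\cos\theta)\le(2\delta\sigma)^2\le(\eta\sigma)^2. \tag{4}$$

By the Hoffman–Wielandt inequality, $F_C$ satisfies the promise.

**The solution reveals the coset.** Let $\Pi_C$ project onto the coordinates in $C$, and let $e$ be the normalized indicator of $C$. All rows of $\Delta$ indexed by $C$ have the same sum. Hence

$$\Delta y=\beta e+r,\qquad|\beta|\ge\frac{\sin\theta}{\sqrt m}\sum_{g\notin H}|f(g)|\ge\frac{\delta\sigma}5,\qquad\|r\|\le\frac{2\delta\sigma}{\sqrt m}. \tag{5}$$

Here we bounded $|\beta|$ by its imaginary part, and used $r=(I-\Pi_C)\Delta\Pi_Cy$ together with (4).

A direct calculation gives $h(\lambda)/h(a)=1+(\lambda-a)\phi(\lambda)/a$. Since $(F_C-aI)y=\Delta y$, the solution $w$ is proportional to

$$\zeta=y+a^{-1}\phi(F_C)\Delta y. \tag{6}$$

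Because $\gamma\ge\sigma^2$, on the whole real line we have

$$|\phi|\le1+\frac{\sigma}{2\sqrt\gamma}\le\frac32,\qquad\Big|\frac{d\phi}{d\lambda}\Big|\le\frac1{\sqrt\gamma}+\frac\sigma\gamma\le\frac2\sigma .$$

In particular, $\|\zeta\|\le1+3\delta\le2$.

The number $\langle e,\phi(F_0)e\rangle$ is the average of $\phi(\lambda_k)$ over the $m$ indices $k\in H^\perp$. If $m=N$, it equals $\bar\phi$. Otherwise $\theta=\pi/2$. The Cauchy–Schwarz inequality, and the fact that the mean minimizes squared deviation, then give

$$|\langle e,\phi(F_0)e\rangle-\bar\phi|\le\Big(\frac1m\sum_k\big(\phi(\lambda_k)-\phi(\mu)\big)^2\Big)^{1/2}\le\frac{2s}{\sigma\sqrt m}=2\delta .$$

A Lipschitz function of Hermitian matrices has the same Lipschitz constant in Frobenius norm, as one sees by taking matrix elements between the two eigenbases. So (4) gives $\|\phi(F_C)-\phi(F_0)\|_F\le4\delta$. It follows that

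$$|\langle e,\phi(F_C)e\rangle|\ge\frac17-6\delta\ge\frac1{14}.$$

Combining this with (5), (6) and $\langle e,y\rangle=1/\sqrt m$ yields $|\langle e,\zeta\rangle|\ge\delta/70-(1+3\delta)/\sqrt m$. Consequently,

$$\|\Pi_Cw\|\ge\frac\delta{140}-\frac1{\sqrt m}. \tag{7}$$

**The memory hides the coset.** Let $c$ be the common spectral norm of the matrices $F_C$. As a reference, use the memory built from $F_0+cI$, the vector $y$ and the shift $c$. The memory of $F_C$ differs from it only at entries $(i,j)$ with exactly one index in $C$. So each cell is changed for at most two cosets.

Let $\Psi_C$ and $\Psi_0$ be the final states of a $T$-query algorithm on these memories. Let $\omega_{t,C}$ be the squared amplitude that query $t$ of the reference run places on the cells changed for $C$. Then $\sum_C\omega_{t,C}\le2$. The hybrid argument [14] gives $\|\Psi_C-\Psi_0\|\le2\sum_t\sqrt{\omega_{t,C}}$. Also, $\sum_C\|\Pi_C\Psi_0\|^2\le1$. By Cauchy–Schwarz,

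$$\frac1m\sum_C\|\Pi_C\Psi_C\|\le\frac{1+2\sqrt2\,T}{\sqrt m}.$$

On the other hand, $\epsilon\le\eta/1000\le\delta/280$. By (7), every term on the left is at least $\delta/280-1/\sqrt m$. Thus $2\sqrt2\,T\ge X/280-2$, which gives $T\ge X/800-1$.

If $\gamma\ge3M^2/4$, then $\sigma\le M/2$ implies

$$\phi(\lambda_i)\ge\frac{\gamma-M^2/2}{\gamma+M^2}\ge\frac17\quad\text{for all }i.$$

This completes (b). These values of $\gamma$ have probability $\ln(4/3)/(2\ln\kappa)$, so (c) follows from (a), (b) and $Q\ge1$. ∎

**Corollary 6.** *Fix $\eta,\epsilon$ as in Theorem 4, and take a sequence of spectra with $2\le\kappa\le\mathrm{poly}(N)$. Then $\mathbb E_\gamma Q_{\eta,\epsilon}$ is polylogarithmic in $N$ if and only if $D$ is. In that case there is also a classical algorithm which, after preprocessing linear in the input size, runs in polylogarithmic time. With probability $0.9$, it samples from the measurement distribution of a unit vector within $\epsilon$ of $w$.*

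*Proof.* The equivalence follows from Theorem 4(c).

For the classical algorithm we use Bakshi and Tang [16, Theorem 1.1]. Let $A$ be Hermitian, and let $p$ be a degree-$d$ polynomial bounded by one on $[-\|A\|_*,\|A\|_*]$. After linear-time preprocessing, their algorithm finds, with probability $0.9$, a description of a vector $v$ with $\|v-p(A)y\|\le\epsilon'$. It samples from $|v_i|^2/\|v\|^2$ in time polynomial in $d$, $\|A\|_F/\|A\|_*$, $1/\epsilon'$ and $1/\|v\|$.

Take $A=F-\mu I$. Then $\|A\|_F=O(\sigma D)$, and $\kappa\ge2$ gives $\|A\|_*\ge\sigma/4$. The function $t\mapsto\sigma h(\mu+t)$ is bounded by $1/2$ and is $(1/\sigma)$-Lipschitz. Its modulus is $\Omega(\kappa^{-2})$ on the spectrum of $A$. By Jackson's theorem, a polynomial of degree $O(D/\epsilon')$ approximates it to error $\epsilon'$. Choose $\epsilon'$ to be a small constant times $\epsilon/\kappa^2$. By (1), the running time is polynomial in $D$. ∎

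## V. Exactly Known Spectra

The hard inputs of Theorem 4 use a positive tolerance. At higher precision, the variance remains an obstacle with no tolerance at all.

**Theorem 7.** *Let $\Lambda$ be any spectrum with $\kappa\ge2$, let $N\ge16$, and let $\epsilon\le N^{-1/2}$. For at least one $\gamma\in\{M^2/2,M^2\}$,*

$$Q_{0,\epsilon}(\Lambda,\gamma)=\Omega\Big(\frac D{\kappa\sqrt{\log N}}\Big).$$

*Proof.* We reduce from permutation inversion, as Rosenthal [17] does for implementing unitaries.

For $j\le N/2$, put $\lambda_j^-=\lambda_j$, $\lambda_j^+=\lambda_{N+1-j}$ and $g_j=\lambda_j^+-\lambda_j^-$. Measuring deviations from a median shows that $s^2\le\sum_jg_j^2$. The $g_j$ are nonincreasing, so some power of two $k\le N/2$ satisfies $kg_k^2\ge s^2/\log_2N$.

Let $c=(\lambda_k^++\lambda_k^-)/2$. For $j\le k$, the matrix

$$B_j=\begin{pmatrix}c&b_j\\b_j&\lambda_j^++\lambda_j^--c\end{pmatrix},\qquad b_j=\sqrt{(\lambda_j^+-c)(c-\lambda_j^-)}\ge\frac{g_k}2,$$

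has eigenvalues $\lambda_j^\pm$. The off-diagonal entry of $h(B_j)$ is

$$d_j=\frac{b_j(\gamma-\lambda_j^+\lambda_j^-)}{((\lambda_j^+)^2+\gamma)((\lambda_j^-)^2+\gamma)}.$$

For one of the two values of $\gamma$, the average of $|\gamma-\lambda_j^+\lambda_j^-|$ over $j\le k$ is at least $M^2/4$. For that value, $\frac1k\sum_j|d_j|\ge g_k/(32M^2)$.

Take the direct sum of the $B_j$ and the unused eigenvalues. Conjugate the $k$ first coordinates of the blocks by the normalized Walsh–Hadamard matrix, with its rows reordered by an unknown permutation $\pi$. The result $F_\pi$ has spectrum exactly $\Lambda$. The block $cI$ is unchanged, so the diagonal and all moduli are independent of $\pi$. Each entry depends on at most one value $\pi(i)$. A memory query can therefore be simulated with two queries to $\pi$.

Let $y$ be supported on the second coordinates of the blocks, with entries $\pm1/\sqrt k$ matching the signs of the $d_j$. At the coordinate that received the all-positive Hadamard row, $h(F_\pi)y$ equals $\frac1k\sum_j|d_j|$. Since $|h|\le1/(2\sqrt\gamma)\le1/M$, the amplitude of $w$ there is at least $\beta:=g_k/(32M)$.

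If $\beta\sqrt k\le2$, the claim follows from $Q\ge1$. Otherwise $\epsilon\le\beta/2$, and measuring the output inverts $\pi$ at a fixed point with probability at least $\beta^2/4$. An algorithm making $T\ge1$ queries inverts a random permutation of $k$ elements with probability $O(T^2/k)$ [18]. Hence $T=\Omega(\beta\sqrt k)=\Omega(s/(M\sqrt{\log N}))$. ∎

The LWLF algorithm touches the memory only through three state-preparation circuits:

$$|j,0\rangle\mapsto|j\rangle\frac{\hat F|j\rangle}{\|\hat F|j\rangle\|},\qquad|0\rangle\mapsto\sum_j\frac{\|\hat F|j\rangle\|}{\|\hat F\|_F}|j\rangle,\qquad|0\rangle\mapsto y.$$

A zero column may be assigned any state. Let $Q^{\rm bb}_\epsilon(\Lambda,\gamma)$ count calls to these unitaries, their inverses and their controlled versions, when $F$ has spectrum exactly $\Lambda$. The algorithm must work for every unitary extension of the three maps.

**Theorem 8.** *Let $b$ have least modulus among the entries of $\Lambda$ different from $a$, and assume $|b|\ge2\sigma$. Fix $0<\epsilon\le1/100$. Put $\alpha=\|\hat F\|_F$, $\nu=|h(b)/h(a)|$ and $L=(\nu+1/\nu)/|b|$. Then $Q^{\rm bb}_\epsilon=O(\alpha L)$ for every $\gamma$, and $Q^{\rm bb}_\epsilon=\Omega(\alpha L)$ whenever $\max\{\nu,1/\nu\}\ge8/7$. Moreover,*

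$$\mathbb E_\gamma\,Q^{\rm bb}_\epsilon(\Lambda,\gamma)=\Theta\Big(\frac{\|\hat F\|_F}\sigma\cdot\frac{1+\ln(M/|b|)}{\ln\kappa}\Big).$$

*Proof.* **Upper bound.** The first two circuits give a block encoding of $\hat F/\alpha$. Both $\alpha$ and the shift are fixed by $\Lambda$. So $\langle p,(F-F')q'\rangle$ has cost at most $\alpha\max\|p\|\max\|q\|$ relative to this encoding.

From the definition of $\nu$, each of

$$\frac\gamma{\sigma(b^2+\gamma)},\qquad\frac1{|b|},\qquad|h(a)|$$

is at most $L$. Hence $\|h(F)\|_*\le L$, and $K_3$ has cost at most $\alpha L$.

Let $P$ project onto the $a$-eigenspace of $F$. Then $P(F-F')P'=0$, so

$$K_2=\langle(I-P)\gamma Rw,(F-F')F'^{-1}w'\rangle+\langle P\gamma Rw,(F-F')(I-P')F'^{-1}w'\rangle .$$

This has cost at most $2\alpha L$.

On $\Lambda$ we have $1/|h|\le M+\gamma/\sigma$. We also have $|h(\lambda)|\gamma/\sigma\le ML$: for $\lambda\ne a$ this follows from the first of the three bounds above, and for $\lambda=a$ the left side is at most $1\le ML$. So $K_1$ has cost at most $2ML\le4\alpha L$, where we used $\alpha\ge M+a\ge M/2$. Lemma 3 and Theorem 1 give $O(\alpha L)$ calls.

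**Lower bound.** Write $\{a,b\}=\{c,d\}$ with $|h(c)|\le|h(d)|$. Put $\omega=h(d)/h(c)-1$, so that $|\omega|\ge1/7$. Choose $\theta\in(0,\pi/6]$ with $\sin\theta=1/(2+|\omega|)$.

Arrange $F_0$ so that $\chi_0$ has eigenvalue $c$ and another character $\chi_1$ has eigenvalue $d$. Let $y=\chi_0$. Obtain $F_\theta$ by replacing these two eigenvectors with

$$v=\cos\theta\,\chi_0+\mathrm i\sin\theta\,\chi_1,\qquad u=\mathrm i\sin\theta\,\chi_0+\cos\theta\,\chi_1 .$$

In both eigenbases every entry has modulus $N^{-1/2}$. So every column of either shifted matrix has norm $\alpha/\sqrt N$. Moreover,

$$(F_\theta-F_0)^2=(c-d)^2\sin^2\theta\,(\chi_0\chi_0^\dagger+\chi_1\chi_1^\dagger).$$

Corresponding column states are therefore at distance $\sqrt2|c-d|\sin\theta/\alpha\le3|b|\sin\theta/\alpha$. An element of $SU(2)$ taking one unit vector to another differs from the identity, in norm, by exactly the distance between them. Hence the circuits for the two inputs can be chosen within $3|b|\sin\theta/\alpha$ of each other.

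The solution for $F_0$ is proportional to $\chi_0$. The solution for $F_\theta$ is proportional to $y+\omega\langle u,y\rangle u$. This vector has norm at most $2$, and its $\chi_1$-component has modulus $|\omega|\sin\theta\cos\theta\ge\sqrt3/30$. The two final states must thus be at distance at least $\sqrt3/60-2\epsilon>0.008$. This requires $\Omega(\alpha/(|b|\sin\theta))$ calls. Since $1/\sin\theta\ge\max\{\nu,1/\nu\}$, the bound is $\Omega(\alpha L)$.

**Average.** For $\gamma\ge\sigma^2$,

$$L\le\frac{2\gamma}{\sigma(b^2+\gamma)}+\frac\sigma\gamma+\frac\sigma{b^2}.$$

Integrating against $d\gamma/\gamma$ over $[\sigma^2,M^2]$ gives $O((1+\ln(M/|b|))/\sigma)$. For the last term we used $(\sigma^2/b^2)\ln\kappa\le1+\ln(M/|b|)$.

Conversely, put $t=|b|/\sigma\ge2$. The ratio $\nu$ increases with $\gamma$, and for $\gamma\ge3b^2/4$ it is at least $(3t+4/t)/7\ge8/7$. On this range the lower bound applies and $L\ge3/(7\sigma)$. The range has logarithmic length $\ln(4/3)+2\ln(M/|b|)$. Dividing both estimates by $2\ln\kappa$ completes the proof. ∎

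## VI. Further Discussions and Conclusions

For the spectra of Theorem 8, the dependence on $\|\hat F\|_F$ observed by LWLF is unavoidable as long as the tree is used through its preparation circuits. In that model, an optimal algorithm gains the full factor $1/\log\kappa$ exactly when all eigenvalues other than $a$ have modulus $\Theta(M)$. Reading the cells directly allows $\|\hat F\|_F$ to be replaced by $\sqrt{N\,\mathrm{Var}(\lambda)}$. For the spectrum $(1/2,1,\dots,1)$, this reduces $\Theta(\sqrt N)$ black-box calls to $O(\log N)$ queries. By Corollary 6, however, every spectral promise of the kind in Theorem 4 that gives polylogarithmic cost, with $\kappa\le\mathrm{poly}(N)$, also admits a polylogarithmic classical sampler.

Our upper bounds count queries. We do not bound the gate complexity of $V$, and we have not optimized the dependence on $\epsilon$. If one may store the tree of $F-\mu I$ instead, standard methods give time $D\,\mathrm{polylog}(ND/\epsilon)$. The system

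$$\begin{pmatrix}F&\sqrt\gamma I\\\sqrt\gamma I&-F\end{pmatrix}v=\begin{pmatrix}y\\0\end{pmatrix}$$

has solution proportional to $(w,\sqrt\gamma F^{-1}w)$. The solver of [6] prepares it in time $\tilde O(\sigma D/\sqrt\gamma)$, and $O(\sqrt\gamma/\sigma)$ rounds of amplitude amplification extract $w$. Theorems 4(b) and 7 still apply in this setting, and even when the trees of all shifts are stored, because their hard inputs share the diagonal and the moduli. They do not cover data structures that aggregate phases.

Two questions remain open. For an arbitrary spectrum, we have not determined the cell-query complexity at each individual small $\gamma$. Some dependence on $\gamma$ is to be expected: for the exact spectrum $(1/\kappa,1,\dots,1)$ and $\gamma=1/\kappa$, the solution is $y$ itself. In addition, when $D\gg\sqrt N$, our bounds leave a gap between $\sqrt N$ and $D$.
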